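# Tipping a Locked-In Spatial Network with Few Treatments per Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong peer effects can lock a network into low adoption for an exponentially long time. We ask how many treatments per period are needed to undo this. We study the dynamic Ising model on two-dimensional networks with strong, positive, reciprocal local ties, an effective treatment, and no intrinsic bias against adoption. On $N$ nodes, a fixed schedule with budget $B\ge C\log^6N$ reaches the high-adoption phase in $O(N/B)$ periods and stays there. One treatment per period suffices if untreated nodes switch with probability at most $(\log N)^{-17}$. The schedule uses the locations of the nodes, but no data, feedback or model coefficients. If spontaneous adoption is not too rare, its per-period regret over long horizons vanishes against the best full-history policy with any budget up to $N^{1-\eta}$. In contrast, when the two behaviors are equally attractive, static targeting with budget $c\sqrt N$ leaves adoption below 2% for exponentially long. Policies that randomize within $K$ bins also fail, for a stretched-exponential time, when $KB\le N^{1/2-\eta}$ and spontaneous adoption is not too rare.

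## 1 Introduction

A planner who can treat only a few nodes in each period has little influence on a large network unless the treatments accumulate. With strong peer effects they tend not to. An isolated adopter is pulled back by its neighbors, and so is a small group. The planner must then ask whether any order of treatment makes lasting progress, and at what budget.

Consider households on a grid choosing between two equally good technologies, with everyone using the old one. The planner can convert a patch, but the patch erodes along its edge while she works elsewhere. Defending the edge of a patch that covers half the population appears to take about $\sqrt N$ treatments per period. We show that a polylogarithmic number is enough.

The reason is that reciprocal influence spreads diffusively. Treating a square of side $r$ takes about $r^2/B$ periods. In that time non-adoption penetrates only about $r/\sqrt B$ into the square, up to logarithms. A schedule that fills overlapping squares recursively therefore loses a small fraction of its ground at each of $O(\log N)$ scales. The difficulty is to keep errors from compounding across scales. We do this by proving exact agreement, node by node, with a stationary high-adoption process.

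Our starting point is Nar, Li, Ročková and Toulis (2026), who learn bin-level policies for a dynamic Ising model with one treatment per period. Their regret bound compares the learned policy with the best policy on an aggregated state. The full-history optimum and multi-node budgets are not analyzed there.

Related work comes from several fields. Influence maximization and control sets concern a seed set chosen once (Kempe et al., 2003; Durand et al., 2019; Chen and Mossel, 2024). For uncontrolled logit dynamics (Blume, 1993), Montanari and Saberi (2008) show that the low-noise escape time is exponential in a tilted cutwidth. The closest budget guarantee is that of Drakopoulos et al. (2014), who cure an SIS epidemic in time $O(N/B)$ when $B$ is at least of the order of the cutwidth and of $\log N$. On a grid this requires $B\gtrsim\sqrt N$. De Jongh et al. (2025) find optimal policies for growing an Ising droplet in an auxiliary decision process obtained in the zero-temperature limit. Here the noise stays fixed as the network grows, apart from the extra persistence in the one-treatment result.

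The diffusive time scale is the one predicted by Lifshitz's law. Bodineau and Martinelli (2002) found it in the logarithmic Sobolev constant, using a coarse-grained droplet as a test function, and we borrow the idea of such an observable. Lacoin et al. (2013) establish the law at zero temperature. Lubetzky et al. (2013) and Ganguly and Gheissari (2026) bound mixing times under a plus boundary. Our proofs need none of these results.

We propose the **nested rollout**. We prove that it tips the network, that it is asymptotically optimal among full-history policies, and that static and bin-level policies fail at much larger budgets. To our knowledge, this is the first guarantee at fixed positive noise for moving an Ising network between coexisting phases in polynomial time with a budget far below its cutwidth.

Section 2 defines the problem, Section 3 gives the schedule, and Section 4 states the guarantees. Proofs are in the appendices.

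## 2 Framework and Problem Formulation

**Setting and timing.** In period $t$ the planner observes the past and treats a set $A_t$ of nodes. Nodes then update independently, with

$$
\mathbb P(y_{i,t}=1\mid\text{past},A_t)=g\Big(\beta_{0,i}+\beta_{1,i}\mathbf 1\{i\in A_t\}+\sum_j\gamma_{ij}y_{j,t-1}\Big),\qquad g(z)=\frac1{1+e^{-z}}.
$$

The diagonal coefficient $\gamma_{ii}$ is persistence. This is the model of Nar et al. (2026) with node-level coefficients and without the direct effect of treating a neighbor.

Write $Y_t=2y_t-1$, $J_{ij}=\gamma_{ij}/4$ and $h_i=\beta_{0,i}/2+\sum_jJ_{ij}$. From a spin configuration $\sigma$, an untreated node adopts with probability

$$
p_i(\sigma)=g\Big(2h_i+2\sum_jJ_{ij}\sigma_j\Big).
$$

Let $\varepsilon$ be the largest probability, over nodes and configurations, that an untreated node changes its state. Let $\underline p=\min_ip_i(-\mathbf 1)$.

**Spatial networks.** Nodes sit at the *locations* $\mathbb L=\{1,\dots,L\}^2$, with between $1$ and $m$ nodes at each. Thus $L^2\le N\le mL^2$. Distances are in the supremum norm.

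**Assumption 1 (Local, reciprocal ties).** $J_{ij}=J_{ji}\ge0$, and $J_{ij}\le\bar J$ for $i\ne j$. Nodes at distance greater than one have $J_{ij}=0$.

**Assumption 2 (Strong ties).** Call a tie strong if $J_{ij}\ge J_0$, where $J_0$ is a sufficiently large constant depending only on $m$. Every $J_{ii}\ge J_0$. Strong ties connect the nodes within each location, and any two locations sharing a side are joined by a strong tie.

**Assumption 3 (No adverse bias, effective treatment).** $h_i\ge0$ and $\sum_j\gamma_{ij}\le\beta_{1,i}\le\infty$ for all $i$.

**Assumption 4 (Spontaneous adoption).** $\underline p\ge(\log N)^{-a_0}$ for a fixed $a_0$.

The coefficients may otherwise vary arbitrarily across the network. The condition $h_i\ge0$ says that a node facing evenly split influence adopts with probability at least one half. Assumption 4 is automatic when persistence is bounded, and Theorem 1 does not need it. Throughout, $N$ is large and the constants $c,C>0$ depend only on $m$ and $\bar J$.

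**Policy classes.** Let $\Pi_B$ contain all full-history policies with $|A_t|\le B$. They may use the true coefficients. A policy is *static with budget $B$* if it only treats nodes in one fixed set of size $B$. A *bin-level* policy fixes a partition of the nodes into $K$ bins. In each period it treats up to $B$ nodes, each drawn uniformly from a bin that it chooses adaptively.

**Welfare.** Let $\bar y_t=N^{-1}\sum_iy_{i,t}$ and $W_H(\pi)=H^{-1}\sum_{t=1}^H\mathbb E^\pi\bar y_t$.

To define the high-adoption phase, freeze the outer ring of $\mathbb L$ at adoption and leave the interior $\Lambda$ untreated. Let $X_t$ be the stationary version of this chain, and let $\rho^+$ be its mean adoption rate. Under Assumptions 1–3, $\rho^+\ge0.98$ by Lemma 5. The process $X$ is only a benchmark. No node of the actual network is frozen.

## 3 Methodology

The rollout fills a square by filling four overlapping squares of about half its side, one after another. The overlap pays for the erosion of the earlier squares.

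> **Algorithm 1: Nested rollout.**
>
> *Input:* a side length $w$ and a mode, batch or single.
>
> 1. Let $n$ be the least integer with $2^nw\ge2L$. Set $\lambda=\lfloor w/(4\log_2(4L))\rfloor$ and $a_k=2^k\big(w-2(k+1)\lambda\big)$.
> 2. A **level-0 round at $z$** treats the nodes located in $z+[-\lambda,w+\lambda)^2$.
>    - In batch mode, treat them all at once. This takes $T_0=1$ period.
>    - In single mode, treat them one at a time in a pass of $4mw^2$ periods, idling if necessary. Make $\lceil10\log_2N\rceil$ passes, so that $T_0=4mw^2\lceil10\log_2N\rceil$.
> 3. A **level-$(k+1)$ round at $z$** runs level-$k$ rounds at the four points $z+a_ke$, $e\in\{0,1\}^2$, in succession.
> 4. Repeat forever the level-$n$ round at the point with both coordinates $1-(2^n-1)\lambda$.

A level-$n$ round lasts $T=4^nT_0$ periods. The schedule depends only on the locations, on $m$ and on $w$.

## 4 Theory

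**Theorem 1 (Tipping).** *Suppose Assumptions 1–3 hold. From any initial state, run Algorithm 1 in either of the following cases.*

*(a) The budget satisfies $C\log^6N\le B\le N$. Use batch mode with $w=\lfloor\sqrt{B/(4m)}\rfloor$. Then at most $B$ nodes are treated per period, and $T\le CN/B$.*

*(b) The switching probability satisfies $\varepsilon\le(\log N)^{-17}$. Use single mode with $w=\lceil\log^4N\rceil$. Then at most one node is treated per period, and $T\le CN\log N$.*

*In both cases $Y$ and $X$ can be coupled so that, for each $t\ge T$, with probability at least $1-N^{-5}$, we have $Y_t\ge X_t$ outside a boundary strip of width $CL/\log N$. In particular,*

$$
\mathbb E\,\bar y_t\ge\rho^+-C/\log N\qquad\text{for all }t\ge T.
$$

In case (a), a full round uses $O(N)$ treatments, the same order as treating everyone at once. Case (b) has the budget of Nar et al. (2026). With bounded $h_i$, it needs persistence only of order $\log\log N$. The proof uses only lower bounds on adoption probabilities, so the conclusion survives any additional positive spillover.

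**Theorem 2 (Regret against the full-history optimum).** *Suppose Assumptions 1–4 hold, and fix $\eta>0$. Let $\pi^{\rm roll}$ be either rollout of Theorem 1, with $B\le N^{1-\eta}$ in case (a). Uniformly over $B'\le N^{1-\eta}$, horizons $H$ and initial states,*

$$
\sup_{\pi\in\Pi_{B'}}W_H(\pi)-W_H(\pi^{\rm roll})\le\frac TH+o(1)\qquad(N\to\infty).
$$

Once $H$ is large compared with $T$, feedback, knowledge of the coefficients and a much larger budget are therefore all of vanishing value. The order of treatment is not.

**Theorem 3 (Static and bin-level policies fail).** *There is a constant $\kappa>0$ with the following property. Suppose Assumptions 1–3 hold, $\sum_ih_i\le\kappa\sqrt N$, and nobody adopts at time zero.*

*(a) Under any static policy with budget at most $\kappa\sqrt N$, with probability at least $1-e^{-\kappa\sqrt N}$, we have $\bar y_t\le0.02$ for all $t\le e^{\kappa\sqrt N}$.*

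*(b) Suppose also that Assumption 4 holds and $KB\le N^{1/2-\eta}$ for a fixed $\eta>0$. Under any bin-level policy, with probability tending to one, $\bar y_t\le0.02$ for all $t\le\exp(N^{\eta/4})$.*

The hypotheses of all three theorems hold together. One example is the square grid with $m=1$, $h_i=0$, $\beta_{1,i}=\infty$, and $J_{ij}=J_0$ for $i=j$ and for neighbors sharing a side. Raising $J_{ii}$ to $9\log\log N$ gives an example for Theorem 1(b).

In that second example, take one treatment per period, $K\le N^{1/2-\eta}$ bins and horizon $H=N^2$. The best bin-level policy then has welfare at least $0.96-o(1)$ below the node-level optimum. A regret bound within the bin-level class cannot detect this loss.

Theorem 1 rests on the following statement. All processes are driven by the same noise, as described in Appendix A.

**Proposition 4 (Protection).** *Under Assumptions 1–3 there are constants $C_0,C_1,c_1>0$ as follows. Put $\ell=\lceil C_0\log N\rceil$ and $q=\min\{1,\varepsilon\ell^2\}$. Let $Q\subset\Lambda$ be a square of radius $r\ge C_1\ell^2$ centered at $x$. Let $U$ be the untreated dynamics in $Q$, started from $X_0$, with every node outside $Q$ frozen at non-adoption. If*

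$$
t\le\min\Big\{N^2,\ \frac{c_1r^2}{q\ell^3}\Big\},
$$

*then, with probability at least $1-N^{-10}$, we have $U_s=X_s$ at $x$ for all $0\le s\le t$.*

The proof first uses reversibility to show that the area invaded from outside grows slowly. It then upgrades this bound on area to exact agreement at the center. Exact agreement allows separately treated squares to be joined without leaving a seam.

## 5 Conclusion

On the spatial networks studied here, sequencing reduces the budget needed to escape lock-in from at least order $\sqrt N$ to a power of $\log N$. The sequence that achieves this is asymptotically optimal and needs no estimation.

The results have limits. They require two-dimensional geometry, strong reciprocal ties and no bias against adoption. The failure of static and bin-level policies is proved only when the total bias toward adoption is small. The constants and logarithmic exponents are not optimized, and we make no claim for village-sized networks. We do not know whether a constant budget suffices at bounded persistence, or what budget is needed in higher dimensions or under asymmetric influence.

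## Appendix A. Notation Setup

Let $Q(x,r)$ be the square of locations within distance $r$ of $x$. The *border* of a square is its outermost ring. A *path* moves between locations at distance one, including diagonally. A *side path* or *side circuit* moves only between locations sharing a side.

All dynamics use the same independent uniform variables $u_{i,t}$. Node $i$ takes spin $+$ at time $t$ exactly when $u_{i,t}$ is at most its adoption probability. Since $J\ge0$, this coupling preserves the coordinatewise order. By Assumption 3, a treated node has adoption probability at least $p_i(\mathbf 1)$.

For a set $D$ of locations, consider pairs $\omega=(\sigma,\sigma')$ whose two *layers* both equal $\pm$ outside $D$. Define

$$
\mu_D^\pm(\sigma,\sigma')\propto\exp\Big\{\sum_{i,j}J_{ij}\sigma_i\sigma'_j+\sum_ih_i(\sigma_i+\sigma_i')\Big\}.\tag{1}
$$

Given one layer, the other is one step of the untreated dynamics in $D$. That dynamics is therefore reversible, and (1) is the stationary law of two consecutive states (Peretto, 1984). Put $\mu=\mu_\Lambda^+$, the law of $(X_{t-1},X_t)$.

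Measure (1) is a ferromagnetic Ising measure. It has the spatial Markov property and is stochastically increasing in its boundary condition (Grimmett, 2006). We write $\preceq$ for stochastic order and realize it by monotone couplings. Under such a coupling, the probability that a spin differs is the difference of its two marginal probabilities.

A law is *Gibbs in $Q$* if its conditional law in $Q$, given the outside, is (1) with those outside values. A location is *adopting* in $\omega$ if all its spins in both layers are $+$. Otherwise it is *defective*. We use three facts.

**(F1)** Setting $k$ nodes to $+$ in both layers lowers the weight in (1) by a factor of at most $e^{Ck}$. The field and persistence terms cannot decrease, so $C$ does not depend on $h_i$ or $J_{ii}$.

**(F2)** There is a constant $C_*$ such that, for $Q=Q(x,r)$, any two boundary conditions give laws on $Q$ with density ratio at most $e^{C_*r}$. By (F1), we may also assume that under $\mu_Q^-$ the whole border is adopting with probability at least $e^{-C_*r}$.

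**(F3)** Take a law that is Gibbs in a square $Q$. Reveal the set $\mathcal K$ of locations joined to the border by a defective path in $Q$. Locations of $Q\setminus\mathcal K$ that lie on the border or next to $\mathcal K$ are adopting. The remaining set $D\subset Q\setminus\mathcal K$ has conditional law $\mu_D^+$.

## Appendix B. Auxiliary Lemmas

**Lemma 5 (Percolation coupling).** *For every $\delta_0>0$, the following holds if $J_0$ is large enough in terms of $m$ and $\delta_0$. For $D\subset\Lambda$, the law $\mu_D^+$ can be coupled with independent site percolation on $\mathbb Z^2$, with closing probability $\delta_0$, so that along every open side path all spins in both layers agree. Locations outside $D$ count as $+$. The same holds on $\mathbb L$ for the measure (1) with $D=\mathbb L$ and $h=0$.*

*Proof.* The measure (1) lives on the graph with an edge of weight $J_{ij}$ from $(i,0)$ to $(j,1)$. Represent the fields by edges to a ghost vertex, and identify the ghost with all vertices outside $D$, with spin $+$.

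In the coupling of Edwards and Sokal (1988), the ends of an open edge have equal spins. Given all other edges, an edge of weight $J$ is open with probability at least $\tanh J$ (Grimmett, 2006, Chapter 3). The open strong edges therefore contain an independent edge percolation with parameter $\tanh J_0$.

Assign the edge from $(i,0)$ to $(j,1)$ to the location of $i$. Call a location open if all its strong edges are open in the independent percolation. Locations are independent, and each is closed with probability at most $9m^2(1-\tanh J_0)$. Close further locations independently to make this probability exactly $\delta_0$. By Assumption 2, all spins at an open location agree, and two open locations sharing a side agree with each other. ∎

We fix $\delta_0$ small enough, depending only on $m$, for the Peierls bounds below and for Appendix F. Locations in the infinite open cluster are adopting, so we may also assume $\rho^+\ge0.98$.

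A *cell* $I$ is a square of side $\ell$, and $\hat I$ is the concentric square of side $3\ell$. Put $\phi_I(\sigma)=1$ if some path in $\hat I$ joins $I$ to the border of $\hat I$ and has a minus spin of $\sigma$ at each of its locations. Otherwise put $\phi_I(\sigma)=0$. Call $I$ *mixed* in $(\sigma,\sigma')$ if the three values $\phi_I(\sigma)$, $\phi_I(\sigma')$ and $\phi_I(\sigma\wedge\sigma')$ are not all equal.

**Lemma 6 (Equilibrium estimates).** *There is $c_0>0$ such that the following hold for $D\subset\Lambda$ and large $\ell$.*

*(a) Under $\mu_D^+$, a defective path joins a given location to distance $s$ with probability at most $Ce^{-c_0s}$.*

*(b) Take $k$ cells whose enlargements $\hat I$ are disjoint and contained in $D$. Under $\mu_D^+$, they are all mixed with probability at most $e^{-c_0\ell k}$.*

*(c) If $\zeta$ is Gibbs in a square $Q\subset\Lambda$ and node $i$ is at $x\in Q$, then*

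$$
0\le\mu_Q^+(\sigma_i=+)-\zeta(\sigma_i=+)\le\zeta(\text{a defective path in }Q\text{ joins }x\text{ to the border}).
$$

*Proof.* (a) Let $x$ be the location. Suppose that $Q(x,s)\setminus Q(x,s/2)$ contains an open side circuit around $x$, and that an open side path joins $Q(x,s/2)$ to infinity. The two meet, so the circuit is adopting, and it blocks every defective path. By planar duality, if either is missing there is a closed path of some length $j\ge cs$ within distance $Cj$ of $x$. This has probability at most $\sum_{j\ge cs}Cj^2(8\delta_0)^j$.

(b) Suppose that $\hat I\setminus I$ contains an open side circuit around $I$, and that an open side path joins $I$ to the border of $\hat I$. They meet and so carry one sign. If it is $+$, the circuit makes all three values zero. If it is $-$, the path makes all three values one. The same duality bound shows that this event fails with probability at most $e^{-c_0\ell}$, after decreasing $c_0$. These events are independent for disjoint enlargements.

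(c) The first inequality is monotonicity. For the second, apply (F3). If $x\notin\mathcal K$, then $x$ is adopting or lies in a subset of $Q$ with plus boundary condition. In either case $\sigma_i=+$ has conditional probability at least $\mu_Q^+(\sigma_i=+)$. ∎

## Appendix C. Proof of Proposition 4

Take $C_0=30/c_0$, so that $e^{-c_0\ell}\le N^{-30}$. Let $\nu=\mu_Q^-$ and $Q'=Q(x,\lfloor r/2\rfloor)$. The *depth* of $z\in Q$ is $r+1-|z-x|$. Let $\mathcal C(\omega)$ be the set of locations joined to the border of $Q$ by a defective path in $Q\setminus Q'$. Define

$$
G_v=\{|\mathcal C|\le v\},\qquad F_d=\{\mathcal C\text{ contains no location of depth}\ge d\}.
$$

Both events depend only on $Q\setminus Q'$ and are unchanged when the layers are swapped. For $d\le r/3$, on $F_d$ the set $\mathcal C$ equals the set $\mathcal K$ of (F3). Given $\mathcal C$, the law on a set containing all depths greater than $d$ then has plus boundary condition.

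**Step 1: cutting a small cluster.** Put $\delta=c_0/12$. We claim there is a constant $\theta\in(0,1)$ such that

$$
\nu(G_v\cap E)\le e^{\delta r}\,\nu(G_v\cap F_d\cap E)\tag{2}
$$

whenever $1\le d\le r/3$, $v\le\theta rd$, and $E$ depends only on $Q'$.

On $G_v$, one of the rings of depth $1,\dots,d$ contains at most $\theta r$ locations of $\mathcal C$. Make those locations adopting. The new cluster is a subset of the old one and misses this ring, so the new pair lies in $G_v\cap F_d$. Membership in $E$ is unchanged.

By (F1), the weight falls by a factor of at most $e^{C\theta r}$. Each image has at most $r(8e/\theta)^{\theta r}4^{m\theta r}$ preimages. For small $\theta$ and large $r$, the product of these factors is at most $e^{\delta r}$. This proves (2).

**Step 2: choosing a scale.** Let $M=200/\theta$, $j_*=\lceil C_*/\delta\rceil$, and $v_j=\theta r^2M^{j-j_*}/4$ for $0\le j\le j_*$. By (F2), $\nu(G_{v_0})\ge e^{-C_*r}$. Hence some $j<j_*$ satisfies $\nu(G_{v_{j+1}})\le e^{\delta r}\nu(G_{v_j})$. Set

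$$
v=v_{j+1},\qquad G=G_v,\qquad d=\lceil v_j/(\theta r)\rceil.
$$

Then $cr^2\le v\le\theta r^2/4$ and $cr\le d\le r/100$. In particular $2\ell\le d$. Applying (2) to $G_{v_j}$ gives

$$
\nu(G)\le e^{2\delta r}\,\nu(F_d).\tag{3}
$$

Each ring has at most $8r$ locations, so

$$
\#\{z\in Q:\operatorname{depth}(z)\le3d\}\le24rd\le\frac{48v}{\theta M}\le\frac v4.\tag{4}
$$

**Step 3: a starting law below $X$.** Let $S$ be the set of locations of depth greater than $2d$. It contains $Q'$. Let $(\xi_{-1},\xi_0)$ equal $(X_{-1},X_0)$ on $S$, and complete it on $Q\setminus S$ according to $\nu(\cdot\mid\omega_S)$. By monotonicity in the boundary condition, we can arrange that $(\xi_{-1},\xi_0)\le(X_{-1},X_0)$, independently of the future noise.

From $\xi_0$, run the dynamics in $Q$ with minus outside, and write $\omega_s=(\xi_{s-1},\xi_s)$. Then

$$
\xi_s\le U_s\le X_s\quad\text{on }Q.\tag{5}
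$$

By (F2), the law of $\omega_0$ has density

$$
\psi=\frac{\mu(\omega_S)}{\nu(\omega_S)}\le e^{C_*r}
$$

with respect to $\nu$. We also need a sharper bound.

Let $Q_1$ be the square of depths greater than $d$. By (F3) and monotonicity, on $Q_1$,

$$
\mu\preceq\nu(\cdot\mid F_d)\preceq\mu_{Q_1}^+.
$$

By Lemma 6(a) and (c), the first and last laws have single-spin marginals on $S$ differing by at most $Ce^{-c_0d}$. The restrictions of $\mu$ and $\nu(\cdot\mid F_d)$ to $S$ are therefore within $Cr^2e^{-c_0d}$ in total variation.

Now $\nu(\omega_S)\ge\nu(F_d)\,\nu(\omega_S\mid F_d)$. So $\psi>2/\nu(F_d)$ implies $\nu(\omega_S\mid F_d)<\mu(\omega_S)/2$. The set of such $\omega_S$ has $\mu$-probability at most twice the total variation distance. Hence

$$
\mathbb P\big(\psi(\omega_0)>2/\nu(F_d)\big)\le e^{-cr}.\tag{6}
$$

**Step 4: the invaded area grows slowly.** We prove that

$$
\mathbb P(\omega_s\in G\text{ for all }0\le s\le t)\ge1-N^{-20}.\tag{7}
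$$

Tile the plane by cells and keep those with $\hat I\subset Q$. Split them into nine families, each with disjoint enlargements. For now fix one family, put $f=\sum_I\phi_I$, and let the chain start from $\omega_0\sim\nu$, so that it is stationary.

Let $\chi_I(\sigma)$ be the probability that $\phi_I$ changes in one step from $\sigma$. A change requires some node in $\hat I$ to switch, so $\chi_I\le9mq$. Call $I$ *fragile* if $\chi_I(\sigma)>e^{-c_0\ell/2}$.

By (F2) and Lemma 6(b), $k$ given cells are all mixed with $\nu$-probability at most $e^{C_*r-c_0\ell k}$. Given $\sigma$, changes in different cells are independent, and a cell that changes is mixed. Thus $k$ given cells are all fragile with probability at most $e^{C_*r-c_0\ell k/2}$.

There are at most $N^k\le e^{c_0\ell k/4}$ choices of $k$ cells. Taking $k=\lceil8(C_*+1)r/(c_0\ell)\rceil$ gives

$$
\nu(\text{at least }k\text{ cells are mixed, or at least }k\text{ are fragile})\le2e^{-(C_*+2)r}.\tag{8}
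$$

Put $V(\sigma)=\sum_I\chi_I(\sigma)$. When fewer than $k$ cells are fragile,

$$
V\le\bar V:=9mqk+Ne^{-c_0\ell/2}.
$$

Let $P$ be the transition operator. Given $\xi_s$, the variable $f(\xi_{s+1})$ is a sum of independent Bernoulli variables with total variance at most $V(\xi_s)$. Therefore, for $|\alpha|\le1$,

$$
\mathbb E\big[e^{\alpha(f(\xi_{s+1})-Pf(\xi_s))}\mid\xi_0,\dots,\xi_s\big]\le e^{\alpha^2V(\xi_s)}.\tag{9}
$$

We use the forward–backward decomposition of Lyons and Zheng (1988), in the discrete form of Naor et al. (2006). For even $s'\le t$,

$$
f(\xi_{s'})-f(\xi_0)=\sum_{s<s',\ s\text{ odd}}\big[f(\xi_{s+1})-Pf(\xi_s)\big]-\sum_{s<s',\ s\text{ odd}}\big[f(\xi_{s-1})-Pf(\xi_s)\big].
$$

Iterating (9) controls the first sum. By reversibility, the same argument run backward from $s'$ controls the second. Hence, for $\Delta>0$ and $0<\alpha\le1$,

$$
\mathbb P\Big(f(\xi_{s'})>f(\xi_0)+2\Delta,\ \max_{0\le s\le t}V(\xi_s)\le\bar V\Big)\le2\exp(-\alpha\Delta+\alpha^2t\bar V).\tag{10}
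$$

Choose $\Delta=v/(100\ell^2)$ and $\alpha=2(C_*+2)r/\Delta$. Then $\alpha\le C\ell^2/r$, which is at most one if $C_1$ is large. The two bounds on $t$ give

$$
\alpha^2t\bar V\le C\,\frac{\ell^4}{r^2}\cdot\frac{c_1r^2}{q\ell^3}\cdot\frac{qr}{\ell}+1\le(C_*+2)r
$$

if $c_1$ is small. So (10) is at most $2e^{-(C_*+2)r}$.

Take a union bound in (8) and (10) over times and families. Then return to the starting law of Step 3, which multiplies probabilities by at most $e^{C_*r}$. Except with probability $CN^2e^{-2r}$, every family has fewer than $k$ mixed cells in each $\omega_s$, and $f(\xi_{s'})\le f(\xi_0)+2\Delta$ at each even time $s'\le t$.

For cells with $\hat I\subset S$ we have $\phi_I(\xi_0)=\phi_I(X_0)$. By Lemma 6(a), all these values are zero except with probability $CNe^{-c_0\ell}$. Every other cell, kept or not, meets $Q$ only at depths at most $2d+2\ell\le3d$. By (4), those cells cover at most $v/4$ locations of $Q$.

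If a kept cell meets $\mathcal C(\omega_s)$, then $\phi_I(\xi_{s-1}\wedge\xi_s)=1$. The cell is then either mixed or counted by $f$ at the even one of the times $s-1,s$. Consequently

$$
|\mathcal C(\omega_s)|\le\frac v4+9\ell^2(2\Delta+k)\le\frac v4+0.18\,v+Cr\ell\le v.
$$

This proves (7).

**Step 5: exact agreement.** Let $\bar\xi$ be the dynamics in $Q'$ with plus outside, started from $\xi_0$ restricted to $Q'$. Define

$$
\mathcal B=\{\omega_0,\dots,\omega_t\in G,\text{ and }\bar\xi_s\ne\xi_s\text{ at }x\text{ for some }s\le t\}.
$$

This event is determined by $\omega_0$ and the future noise. We first bound its probability when $\omega_0\sim\nu(\cdot\mid G)$.

Define a constrained chain $\tilde\xi$ with the same initial pair. At each step, propose new values for the older layer, using the newer layer and the common noise. Always accept the proposal on $Q'$. On $Q\setminus Q'$, accept it if the resulting pair lies in $G$, and otherwise keep the old values.

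Given the newer layer, the older layer has a product law under $\nu$. Since $G$ depends only on $Q\setminus Q'$, this Metropolis step preserves $\nu(\cdot\mid G)$. Also $\tilde\xi=\xi$ until $\omega_s$ first leaves $G$.

The law $\nu(\cdot\mid G)$ is Gibbs in $Q'$. So there is a stationary chain $Z$ in $Q'$, with plus outside, such that $Z_0\ge\xi_0$ on $Q'$. At all times, on $Q'$, we have $Z_s\ge\tilde\xi_s$ and $Z_s\ge\bar\xi_s\ge\xi_s$. On $\mathcal B$ it follows that $Z_s\ne\tilde\xi_s$ at $x$ for some $s\le t$.

Let $E$ be the event that a defective path in $Q'$ joins $x$ to the border of $Q'$. Both $Z$ and $\tilde\xi$ are stationary, so Lemma 6(c) gives

$$
\mathbb P_{\nu(\cdot\mid G)}(\mathcal B)\le(t+1)\,m\,\nu(E\mid G).
$$

Apply (2) at depth $\lfloor r/3\rfloor$. Then condition on $\mathcal C$, which determines $G$, and use Lemma 6(a):

$$
\nu(G\cap E)\le e^{\delta r}\nu(G\cap F_{\lfloor r/3\rfloor}\cap E)\le Ce^{\delta r-c_0r/2}\,\nu(G).
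$$

Now return to the starting law of Step 3. Since $\mathcal B\subset\{\omega_0\in G\}$, the bounds (6) and (3) yield

$$
\mathbb P(\mathcal B)\le e^{-cr}+\frac{2\nu(G)}{\nu(F_d)}\,\mathbb P_{\nu(\cdot\mid G)}(\mathcal B)\le e^{-cr}+CN^2e^{3\delta r-c_0r/2}\le N^{-20}.
$$

The last step uses $3\delta=c_0/4$ and $r\ge C_1\ell^2$.

Finally, $\xi_0=X_0$ on $Q'$, so $X_s\le\bar\xi_s$ there. Together with (5), this gives $\xi_s\le U_s\le X_s\le\bar\xi_s$ at $x$. By (7) and the bound on $\mathcal B$, the two ends agree for all $s\le t$ except with probability $2N^{-20}$. ∎

## Appendix D. Proof of Theorem 1

In both cases $w\le L/2$, so $2^n<4L/w$ and $2n\lambda\le w/2$. Hence $T\le16L^2T_0/w^2$, which gives the stated durations. A level-0 square has side at most $2w$ and contains at most $4mw^2$ nodes, which gives the stated budgets.

Put $r_k=2^k\lambda$. We check that Proposition 4 applies with radius $r_k$ and duration $4^{k+1}T_0$ for $0\le k\le n$. These durations are at most $4T\le N^2$, so it suffices that

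$$
\lambda\ge C_1\ell^2\qquad\text{and}\qquad4T_0\le\frac{c_1\lambda^2}{q\ell^3}.
$$

In case (a), both follow from $B\ge C\log^6N$, $T_0=1$ and $q\le1$. In case (b), they follow from $\lambda\asymp\log^3N$, $T_0\asymp\log^9N$ and $q\le\ell^2(\log N)^{-17}$.

If $Y\ge X$ on $Q(x,r_k)$ at some time, then from that time on $Y$ dominates the corresponding process $U$, whatever is treated. Proposition 4 therefore gives the following property.

> **(P)** If $Q(x,r_k)\subset\Lambda$ and $Y\ge X$ on this square at time $s$, then $Y\ge X$ at $x$ throughout $[s,\,s+4^{k+1}T_0]$.

For each triple $(x,k,s)$, the exceptional event depends only on $X$ and the noise, and has probability at most $N^{-10}$. Fix $t\ge T$. By a union bound, (P) holds for all $x$, all $k\le n$ and all nonnegative $s\in[t-2T,t]$, except with probability $N^{-6}$.

Let $\Lambda_s=\{x:Q(x,s)\subset\Lambda\}$, and put

$$
b_k=(2^k-1)\lambda,\qquad L_k=2^k(w-2k\lambda),\qquad S_k(z)=z+[b_k,b_k+L_k)^2.
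$$

We claim that each level-$k$ round at $z$ within this time window ends with

$$
Y\ge X\quad\text{on }S_k(z)\cap\Lambda_{r_k}.\tag{11}
$$

*Level zero.* In batch mode, every treated node has adoption probability at least $p_i(\mathbf 1)$. So $Y\ge X$ on the part of the treated square that lies in $\Lambda$.

In single mode, suppose that throughout one pass all noise variables of nodes in the square lie in $(\varepsilon,1-\varepsilon)$. Then each treated node adopts and no untreated node switches. The whole square is therefore adopting at the end of that pass.

This event has probability at least $1-2\varepsilon(4mw^2)^2\ge1/2$, independently across passes. So some pass succeeds except with probability $N^{-10}$, and a union bound covers the at most $N^2$ rounds in the window. Property (P) with $k=0$ carries the domination to the end of the round, at the cost of the margin $\lambda$. This proves (11) for $k=0$.

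*Induction.* Consider a level-$(k+1)$ round at $z$. Its subround at $z'=z+a_ke$ ends at most $4^{k+1}T_0$ periods before the round ends. By (11) and (P), at the end of the round we have $Y\ge X$ at those locations of $\Lambda_{r_{k+1}}$ that lie in

$$
z'+[b_k+r_k,\ b_k+L_k-r_k)^2=z'+[b_{k+1},\ b_{k+1}+a_k)^2.
$$

Since $2a_k=L_{k+1}$, these four squares tile $S_{k+1}(z)$. This proves (11).

At the top level, $L_n\ge2^{n-1}w\ge L$, so the square $S_n$ of the repeated round contains $\mathbb L$. The last completed level-$n$ round ended at most $T$ periods before $t$. One more use of (P) gives $Y_t\ge X_t$ on $\Lambda_{2r_n}$, and

$$
2r_n\le\frac{8L\lambda}{w}\le\frac{2L}{\log_2(4L)}.
$$

The total failure probability is at most $N^{-5}$. The excluded strip contains $O(N/\log N)$ nodes, which gives the bound on $\mathbb E\bar y_t$. ∎

## Appendix E. Proof of Theorem 2

Fix an integer $k$, and let $s=\lceil k\,\underline p^{-m(2k+1)^2}\rceil$. By Assumption 4, $s$ is at most a power of $\log N$. Take any $\pi\in\Pi_{B'}$ and any $t\ge s$.

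For $x\in\Lambda_k$, let $Z^x$ be the untreated dynamics in $Q(x,k)$ with plus outside, started from full adoption at time $t-s$. If no node of $Q(x,k)$ is treated during $(t-s,t]$, then $Y_t\le Z^x_t$ at $x$. Whatever the policy does, this condition fails for at most $B's(2k+1)^2=o(N)$ locations.

In each period, with probability at least $\underline p^{m(2k+1)^2}$, all noise variables in $Q(x,k)$ are at most $\underline p$. Every node there then adopts, whatever the previous state. So by time $t$ the chain $Z^x$ has merged with its stationary version, except with probability $e^{-k}$.

By Lemma 6(a) and (c), the stationary adoption probability of a node at $x$ exceeds its value under $\mu$ by at most $Ce^{-c_0k}$. Only $O(kL)$ nodes lie outside $\Lambda_k$. Summing over nodes gives

$$
\mathbb E^\pi\bar y_t\le\rho^++e^{-k}+Ce^{-c_0k}+o(1)\qquad(t\ge s).
$$

The theorem is trivial for $H<T$. For $H\ge T$ we have $s/H\to0$, because $T\ge cN^{\eta}$ in case (a) and $T\ge cN$ in case (b). Letting $N\to\infty$ and then $k\to\infty$ shows that $W_H(\pi)\le\rho^++o(1)$ uniformly. Theorem 1 gives $W_H(\pi^{\rm roll})\ge\rho^+-T/H-C/\log N$. ∎

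## Appendix F. Proof of Theorem 3

We use the following result of Deuschel and Pisztora (1996, Theorem 1.1). For every $a\in(0,1/2)$, if the closing probability is small enough, then for large $L$ independent site percolation on an $L\times L$ square has an open side-connected cluster with more than $(1-a)L^2$ sites, except with probability $e^{-cL}$.

Take $a=0.01/m$, and let $\mu_0$ be the measure (1) on all of $\mathbb L$ with $h=0$. By Lemma 5, except with $\mu_0$-probability $e^{-cL}$, at least 99% of the nodes have one common spin in both layers.

Let $\mathcal S$ be the set of configurations with at most 2% adopters. The previous statement and spin-flip symmetry give

$$
\mu_0(\sigma\in\mathcal S,\ \sigma'\notin\mathcal S)\le e^{-cL},\qquad\mu_0(\sigma\text{ has at most 1\% adopters})\ge\tfrac13.
$$

Now consider the untreated chain with fields $\tilde h\ge0$ and with a set $A$ of nodes frozen at adoption, where $\sum_i\tilde h_i\le2\kappa\sqrt N$ and $|A|\le\kappa\sqrt N$. Let $\tilde\mu$ be its stationary pair law.

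The fields change probabilities by a factor of at most $e^{C\kappa L}$. Setting the nodes of $A$ to $+$ is a map that is at most $4^{|A|}$-to-one, and it adds fewer than 1% adopters. By (F1),

$$
\tilde\mu\le e^{C\kappa L}\mu_0,\qquad\tilde\mu(\sigma\in\mathcal S)\ge e^{-C\kappa L}/3.
$$

Start this chain from its stationary law conditioned on $\mathcal S$. The probability that it leaves $\mathcal S$ by time $t$ is at most

$$
t\,\frac{\tilde\mu(\sigma\in\mathcal S,\ \sigma'\notin\mathcal S)}{\tilde\mu(\sigma\in\mathcal S)}\le3t\,e^{2C\kappa L-cL}.\tag{12}
$$

For small $\kappa$ and $t\le e^{\kappa\sqrt N}$, this is at most $e^{-\kappa\sqrt N}$.

(a) Take $\tilde h=h$, and let $A$ be the policy's fixed set. The chain above dominates the actual process started from no adoption, so (12) proves the claim.

(b) For each period and bin, generate in advance a sequence of independent uniform draws from that bin. The policy uses at most the first $B$ of them. Let $s=2B+N^{\eta/2}$, and consider the process in which the first $\mathrm{Poisson}(s)$ draws of every bin are forced to adopt in every period.

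This process dominates the actual one until some Poisson count falls below $B$. Up to time $t=\exp(N^{\eta/4})$, that has probability at most $Kte^{-s/8}$, which tends to zero.

In the dominating process, nodes are forced independently. Node $i$ escapes being forced with probability $e^{-s_i}$, where $s_i$ is $s$ divided by the size of its bin. Thus $\sum_is_i=Ks$.

Since $\frac{d}{dz}\log(1-g(z))=-g(z)$, whenever $g(z)\ge\underline p$ we have

$$
1-g(z+s_i/\underline p)\le e^{-s_i}\big(1-g(z)\big).
$$

The process is therefore dominated by the untreated chain with fields $\tilde h_i=h_i+s_i/(2\underline p)$. By Assumption 4 and $KB\le N^{1/2-\eta}$, the added fields sum to $Ks/(2\underline p)=o(\sqrt N)$. Applying (12) with $A=\emptyset$ completes the proof. ∎
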